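\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Width Transition in ReLU Extrapolation at the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim recently argued that an over-parameterized two-layer ReLU network, trained on data translated a distance $t\to\infty$, extrapolates quadratically near the origin. That argument takes place at infinite width. We determine how wide an actual network must be for its neural tangent kernel (NTK) to describe this extrapolation, and what narrower networks do. For fixed labels and generic inputs the NTK prediction at the origin tends to zero, and the tangent Gram matrix of a network of width $m$ is accurate once $m\gg t$. Nevertheless the trained network needs width of order $t^2$ to agree with it. For two training points we find the exact transition: the fully trained network converges to $(1-\sqrt{m/2\pi t^2})_+$ times an explicit non-polynomial function with a nonzero quadratic term. For three training points and $t\ll m\ll t^2$, it recovers an absolute value target exactly, at unbounded distance from the data. In this range the limit need not even be differentiable at the origin.
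\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} proved that the NTK predictor of a two-layer ReLU network becomes linear along rays leaving the training data. Kim \cite{kim} proposed the opposite experiment: keep the evaluation point near the origin and translate the training set by $-tv$, with $t\to\infty$. Theorem 1 of \cite{kim} asserts that the limit is quadratic. Its argument rests on the observation that a fixed neuron is eventually active on all of the translated inputs or on none of them.

That observation involves an order of limits. About $m/t$ of the $m$ neurons have a kink passing through the translated data, and at infinite width they cannot be discarded. So it is natural to ask for which widths $m=m(t)$ a conclusion about the kernel is also a conclusion about the network.

We show that the dividing scale is $m\asymp t^2$. Each of the $m/t$ exceptional neurons can change the differences between the outputs by only about $m^{-1/2}$ before its kink leaves the data. Together they can supply about $\sqrt m/t$. The linearized model does not see this limit, and uses these neurons to fit the labels at a vanishing cost. A network with $m\ll t^2$ must fit the labels in some other way, and the way it does so is visible at the origin. We identify two such ways. The neurons that are active on all inputs perform linear regression, which produces an explicit smooth function with a quadratic term (Theorems 1 and 2). Later, neurons whose kinks are trapped on a training point can grow, which produces a corner (Theorem 3).

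Section 2 gives the setting and Section 3 states the results. The Gram matrix is treated in \S A.1, two lemmas on the dynamics in \S A.2 and \S A.3, and the three theorems in \S A.4--\S A.6.

\section{Preliminaries}

\textbf{Background on NTK:} Let $\sigma(z)=z_+$ and $\hat x=(x,1)$ for $x\in\mathbb R^d$, $d\ge2$. The network is
\[
f(x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(w_k\cdot\hat x),\qquad \theta_k=(a_k,w_k),\qquad \Theta=(\theta_1,\dots,\theta_m).
\]
We use paired initialization \cite{daniely,munteanu}. The width is even, the vectors $w_k^0=w_{k+m/2}^0\sim\mathcal N(0,I_{d+1})$ are independent for $k\le m/2$, and $a_k^0=1=-a_{k+m/2}^0$. Then $f=0$ initially. The infinite-width tangent kernel is the one used in \cite{xu,kim}:
\[
NTK(x,x')=\E\big[\I(w\cdot\hat x>0)\,\I(w\cdot\hat x'>0)\;\hat x^\top(I+ww^\top)\hat x'\big].
\]

\textbf{Problem Setup:} Fix a unit vector $v$, inputs $x_1,\dots,x_n$ and labels $y\in\mathbb R^n$. We train on the pairs $(x_i-tv,y_i)$. This is the setting of \cite{kim} with labels that do not depend on $t$, as happens whenever the target function is constant along $v$. Write $x_i=u_i-\alpha_iv$ with $u_i\perp v$. In coordinates along $-v$, across $v$, and along the bias, the augmented training inputs are
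\[
X_i=(t+\alpha_i,\;u_i,\;1).
\]
We write $w=(\xi,\zeta)$, where $\xi$ is the first of these coordinates. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, let $\bar u$ be the mean of the $u_i$, and let $U$ be the matrix with rows $u_i-\bar u$.

Both layers follow gradient flow on $\frac12|r|^2$, where $r_i=f(x_i-tv)-y_i$. With $z_{ki}=w_k\cdot X_i$, this reads
\begin{equation}\label{flow}
\dot w_k=-\frac{a_k}{\sqrt m}\sum_i r_is_{ki}X_i,\qquad \dot a_k=-\frac1{\sqrt m}\sum_ir_i\sigma(z_{ki}).
\end{equation}
Training time is denoted by $\tau$ and the network at that time by $f_\tau$.

\textit{Clarifying the Dynamics:} The gate $s_{ki}$ equals $\I(z_{ki}>0)$ if $z_{ki}\neq0$ and may take any value in $[0,1]$ otherwise. A flow is any locally absolutely continuous solution of \eqref{flow}. Flows exist \cite{filippov}, and our results hold for all of them simultaneously. Since $\dot z=0$ almost everywhere on $\{z=0\}$, the chain rule holds for any choice of gates. If $J$ is the Jacobian of the training outputs formed with these gates, then $\dot\Theta=-J^\top r$ and $\dot r=-JJ^\top r$. Hence $\frac{d}{d\tau}\frac12|r|^2=-|\dot\Theta|^2$, and
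\begin{equation}\label{energy}
|r(\tau)|\le|y|,\qquad \int_0^\tau|\dot\Theta|\le|y|\sqrt\tau .
\end{equation}
If $|r|\le A|\dot\Theta|$ almost everywhere on $[\tau,\tau']$, then $\frac d{d\tau}|r|\le-|\dot\Theta|/A$ there, so
\begin{equation}\label{PL}
\int_\tau^{\tau'}|\dot\Theta|\le A|r(\tau)|,\qquad |r(\tau')|\le e^{-(\tau'-\tau)/A^2}|r(\tau)| .
\end{equation}
Put $R_k=|\theta_k(0)|\ge1$ and $\bar R_k(\tau)=\max_{s\le\tau}|\theta_k(s)|$. By \eqref{flow}, $a_k^2-|w_k|^2$ is conserved, as is well known \cite{duhulee}. Therefore
\begin{equation}\label{balance}
|\theta_k|^2=R_k^2+2(a_k^2-1).
\end{equation}

\textit{Clarifying the Notation:} Throughout, $t\to\infty$ and $m\to\infty$ along a sequence, and
\[
\gamma=\sqrt m/t,\qquad N=m/t .
\]
The evaluation point ranges over a fixed closed ball $\Omega$ about the origin, of any radius. ``With high probability'' means with probability tending to one. Each $o(1)$ is bounded by a deterministic null sequence, uniformly in $x\in\Omega$, in the neuron, in the flow, and in the times under discussion. Constants $c,C>0$ do not depend on $m$ or $t$. For $\beta\perp v$ define
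\begin{equation}\label{D}
D_\beta(x)=(\beta\cdot x)\left(\frac12-\frac1\pi\arcsin\frac{v\cdot x}{\sqrt{1+|x|^2}}\right)
=\frac{\beta\cdot x}2-\frac{(\beta\cdot x)(v\cdot x)}\pi+O(|x|^4).
\end{equation}
If $\beta\ne0$, this function is analytic, is not affine, and grows at most linearly. It therefore agrees with no polynomial on any open set.

\subsection{Related Work}

The translated training set and the idea of gates that do not depend on the training input come from \cite{kim}. Both \cite{kim} and the extrapolation theorem of \cite{xu} work with the limiting kernel of \cite{jacot}. Sufficient widths for kernel-like training were given by Du et al.\ \cite{du}, Song and Yang \cite{song}, and Oymak and Soltanolkotabi \cite{oymak}. Remark 1 applies their method to translated data, and we claim no new idea there. Those results do not describe the predictor when the width is too small, which is our subject.

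The closest precedent for Theorem 1 is due to Holzm\"uller and Steinwart \cite{holz}. They show that, with zero initial biases and suitable one-dimensional data, no kink reaches the data and the network performs linear regression. In our setting many kinks do meet the data, and their total effect determines the transition. The attraction of kinks to training points, followed by growth of the trapped neurons, is known from work on small initialization and on adaptive regimes \cite{maennel,williams,boursier}. Wang and Ma \cite{wang} analyze plateaus for inputs with a small angle between them. In Theorem 3 the same mechanism occurs at the standard NTK scale, in a vanishing fraction of the neurons. We know of no earlier determination of the finite-width extrapolation from translated data.

\section{Theoretical Contributions}

\begin{remark}
Suppose the $u_i$ are distinct, and let $K$ be the NTK Gram matrix of the translated inputs. Then $K\succeq ctI$, and the NTK interpolant is $O(t^{-1/2})$ on $\Omega$. With high probability the following also hold.
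\begin{enumerate}
\item[(a)] If $m/t\to\infty$, then $K^{-1/2}J(0)J(0)^\top K^{-1/2}=I+o(1)$, and the minimum-norm interpolant of the linearized network is $O(t^{-1/2})$ on $\Omega$.
\item[(b)] If $m/t^2\to\infty$, then every flow converges to zero loss, and $f_\tau=O(t^{-1/2})$ on $\Omega$ for all $\tau\le\infty$.
\end{enumerate}
\end{remark}

\textit{The Kernel Baseline:} In \cite{kim}, $K$ is replaced by its rank-one leading term before it is inverted. The discarded part has eigenvalues of order at least $t$. Once it is kept, the infinite-width limit for these data is zero and has no quadratic term. Every nonzero limit below is thus, for distinct $u_i$, a departure from the kernel.

\begin{theorem}
Suppose $\gamma$ is bounded and $T=o(\sqrt m)$. Let
\[
\beta^*(\tau)=\big(I-e^{-\tau U^\top U}\big)U^+y
\]
be the gradient flow of linear regression of $y$ on the centered $u_i$. With high probability, for all $\tau\le T$,
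\[
\sup_{x\in\Omega}\big|f_\tau(x)-D_{\beta^*(\tau)}(x)\big|+\big|\Pi r(\tau)-(U\beta^*(\tau)-\Pi y)\big|\le C\frac{\sqrt m}t+o(1).
\]
Here $C$ depends only on the $x_i$, $v$ and $\Omega$. If the $u_i$ are affinely independent, then every flow converges to zero loss and the bound holds for all $\tau\le\infty$.
\end{theorem}

In particular, if the regression slope $U^+y$ is nonzero, there is a $c>0$ such that for $m\le ct^2$ the norm $\sup_\Omega|f_\tau|$ stays bounded away from zero for $1\le\tau\le T$. So the exponent $2$ in Remark 1(b) cannot be lowered.

\textit{Theorem 1 Proof Sketch:} The neurons that are active on all inputs obey a closed system of equations, which reduces to linear regression. Near the origin their gates vary with $x$, and averaging these gates gives \eqref{D}. The remaining neurons change the centered outputs by $O(\gamma)+o(1)$.

\medskip
In the next two theorems $\nu$ is a unit vector orthogonal to $v$.

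\begin{theorem}
Train on the two inputs $\pm\nu-tv$ with labels $\pm Y$, where $Y>0$. Let $m,t\to\infty$ at any relative rate. With high probability every flow converges to zero loss, and
\[
f_\infty(x)=\left(Y-\frac{\sqrt m}{\sqrt{2\pi}\,t}\right)_{+}D_\nu(x)+o(1)\qquad(x\in\Omega).
\]
Thus the trained network has the same limit as the NTK interpolant if and only if $\liminf m/t^2\ge2\pi Y^2$.
\end{theorem}

\textit{Theorem 2 Proof Sketch:} The kinks lying between the two inputs move first. They can supply a slope of at most $\gamma/\sqrt{2\pi}$. Either they fit the labels, or almost all of them are pushed to the ends of the segment. In the second case the remaining slope is learned as in Theorem 1.

\begin{theorem}
Train on the three inputs $i\nu-tv$, $i\in\{-1,0,1\}$, labeled by the target $|\nu\cdot x|$. Suppose $m/t\to\infty$ and $m/t^2\to0$. With high probability every flow converges to zero loss, and
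\[
f_\infty(x)=|\nu\cdot x|+o(1)\qquad(x\in\Omega).
\]
The loss reaches any fixed level in $(0,1/3)$ at time $(\frac32+o(1))\sqrt m\,\log(t/\sqrt m)$.
\end{theorem}

By Remark 1(a), the linearization of this same network predicts zero on $\Omega$. The theorem also shows that the horizon in Theorem 1 cannot in general be extended to $\sqrt m$ times a diverging factor, since $t/\sqrt m$ may diverge arbitrarily slowly.

\textit{Theorem 3 Proof Sketch:} Among the neurons whose kinks meet the data, those with negative output weight are expelled. Those with positive output weight are trapped at the middle input and grow exponentially at a common rate. Their biases become negligible compared with their slopes, so they add up to a multiple of $|\nu\cdot x|$. A separate estimate controls the remaining infinite time.

\medskip
The three proofs share two lemmas, in which $\gamma$ is assumed bounded. Fix a sequence $\ell\to\infty$ with $\ell\le\log m$. If $N\to\infty$, require also $\ell\le\sqrt N$. Put $\eta=\ell/N$ and classify the neurons at initialization.
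\begin{itemize}
\item A neuron is \emph{dead} if $\max_iz_{ki}(0)<0$. It never moves.
\item It is in the \emph{bulk} $\cB$ if $\min_iz_{ki}(0)>\eta R_k$.
\item Otherwise it is in the \emph{edge} $\cE$.
\end{itemize}
Each class is a union of pairs, so each contributes zero to the initial network. Define
\[
h(x)=\frac1{\sqrt m}\sum_{k\in\cE}a_k\sigma(w_k\cdot\hat x),\qquad \bh_i=h(x_i-tv),
\]
\[
q=\sum_ir_iX_i,\qquad \mu=\sum_ir_i,\qquad \beta(\tau)=-\int_0^\tau U^\top r .
\]
Given a constant $\Lambda$ and a null sequence $\varepsilon_m$, call a time $\tau$ \emph{admissible} if
\begin{equation}\label{adm}
\int_0^\tau|\dot\Theta|\le m^{1/3},\qquad \sum_{k\in\cE}\bar R_k(\tau)^2\le\Lambda\sqrt m,\qquad |\alpha|\int_0^\tau|r|\le\varepsilon_mt .
\end{equation}
The admissible times form an interval starting at $0$.

\begin{lemma}
With high probability the following hold at admissible times.
\begin{enumerate}
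\item[(a)] Every bulk neuron is active on all training inputs, and $|q|^2\le2|\dot\Theta|^2$ almost everywhere.
\item[(b)] $|z_{ki}|\le C(1+\eta)\bar R_k$ for $k\in\cE$.
\item[(c)] $\Pi r=U\beta+\Pi\bh-\Pi y+o(1)$, and $f=D_\beta+h+o(1)$ on $\Omega$.
\item[(d)] $|\mu(\tau)|\le\max\{|\mu(0)|e^{-ct^2\tau},\,Cm^{-1/4}\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
Let $\varepsilon'_m\to0$. With high probability, every time $\tau$ satisfying $\int_0^\tau|\dot\Theta|\le m^{1/3}$ and $\int_0^\tau|r|\le\varepsilon'_m\sqrt m$ is admissible, for suitable $\Lambda$ and $\varepsilon_m$. At such times
\[
|\theta_k(\tau)-\theta_k(0)|\le C(\varepsilon'_m+m^{-1/2})^{1/2}R_k\qquad(k\in\cE).
\]
Moreover $h=o(1)$ on $\Omega$, and $|\Pi\bh|\le C\gamma+o(1)$ with a constant depending only on the $x_i$ and $v$.
\end{lemma}

\section{Conclusion}

For data at distance $t$, the kernel describes extrapolation at the origin only from width of order $t^2$, although the Gram matrix is accurate once $m\gg t$. Below that scale the input-independent gates of \cite{kim} correctly describe almost all neurons for a long time, and they do yield a quadratic Taylor term. They do not yield a quadratic function, and further training can destroy differentiability. So the quadratic law cannot be extended to networks of these widths.

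Our results concern gradient flow, paired initialization and fixed labels. For general data, the exact critical constant and the limit after infinite training time remain open.

\appendix
\section{Proofs}

\subsection{The Gram Matrix and the Proof of Remark 1}

Keeping only the gradient in the coordinate $\xi$ gives, for $\lambda\in\mathbb R^n$,
\[
\lambda^\top K\lambda\ge\E\Big(\sum_i\lambda_i(t+\alpha_i)\,\I(w\cdot X_i>0)\Big)^2 .
\]
Since the $u_i$ are distinct, there is a fixed ball of vectors $\zeta$ on which the numbers $\zeta\cdot(u_i,1)$ are separated by a positive constant. For such $\zeta$ the sum is a step function of $\xi$. Its jumps lie within $O(1/t)$ of zero and are $c/t$ apart. The $i$-th jump has size $|\lambda_i|(t+\alpha_i)$, so the function has modulus at least $t|\lambda_i|/3$ on an adjacent interval of length $c/t$. Hence $K\succeq ctI$. The NTK interpolant has squared RKHS norm $y^\top K^{-1}y=O(1/t)$, and the kernel is bounded on $\Omega$. This proves the first assertion.

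\textit{Part (a).} The matrix $J(0)J(0)^\top$ is the average of $m/2$ independent copies of the positive semidefinite matrix
\[
H(w)_{ij}=\I(w\cdot X_i>0)\I(w\cdot X_j>0)X_i^\top(I+ww^\top)X_j,
\]
whose mean is $K$. Let $Z=\operatorname{tr}K^{-1}H(w)$. Then $\E Z=n$ and $Z\le Ct(1+|w|^2)$. Also $Z$ is a sum of two nonnegative functions, homogeneous in $w$ of degrees $0$ and $2$. Independence of $|w|$ and $w/|w|$ gives $\E(1+|w|^2)Z\le C$. Thus
\[
\E\big\|K^{-1/2}J(0)J(0)^\top K^{-1/2}-I\big\|_F^2\le\frac2m\E Z^2\le\frac{Ct}m .
\]
The bound on the interpolant follows as before, because $m^{-1}\sum_kR_k^2\le C$ with high probability.

\textit{Part (b).} Consider the ball $|\Theta-\Theta(0)|\le\varrho=C_1t^{-1/2}$, and put $b=(tm)^{-1/3}$. A gate at $X_i$ can differ from its initial value only if $|z_{ki}(0)|\le b|X_i|$ or $|w_k-w_k^0|>b$. With high probability there are at most $Cmb+\varrho^2/b^2=O(mb)$ such neurons. Hence, on the ball,
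\[
\|J-J(0)\|_F^2=O\Big(\frac{t^2}m(\varrho^2+mb)\Big)=O\big(t\,(t^2/m)^{1/3}\big)=o(t).
\]
So $JJ^\top\succeq ctI$ there, with $c$ independent of $C_1$. Take $C_1$ large. By \eqref{PL} the flow stays in the ball and converges to zero loss. Finally, on $\Omega$,
\[
|f_\tau(x)|\le\frac C{\sqrt m}\sum_k\big(R_k+|\theta_k-\theta_k(0)|\big)|\theta_k-\theta_k(0)|=O(\varrho).\qquad\qed
\]

\subsection{Proof of Lemma 1}

\textit{Initialization.} We have $z_{ki}(0)=(t+\alpha_i)\xi_k^0+O(|\zeta_k^0|)$ and $\eta=o(t)$. So $\cE$, and the symmetric difference of $\cB$ and $\{k:\xi_k^0>0\}$, are both contained in
\[
\mathcal S=\{k:|\xi_k^0|\le C(1+\eta)(1+|\zeta_k^0|)/t\}.
\]
The sum $\sum_{\mathcal S}R_k^2$ has mean and variance at most $Cm(1+\eta)/t=C(N+\ell)$. Since $\ell\to\infty$, Chebyshev's inequality gives, with high probability,
\begin{equation}\label{edge}
\sum_{k\in\cE}R_k^2\le\sum_{k\in\mathcal S}R_k^2\le C(N+\ell)=(C\gamma+o(1))\sqrt m .
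\end{equation}
Define
\[
Q(\tau)=-\int_0^\tau q,\qquad W=\frac1{\sqrt m}\sum_{k\in\cB}a_kw_k,\qquad M=\frac1m\sum_{k\in\cB}(a_k^2I+w_kw_k^\top).
\]
Then $W(0)=0$. Since $\E[\I(\xi>0)(I+ww^\top)]=I$, Chebyshev's inequality and \eqref{edge} give $\|M(0)-I\|\le\sqrt{\ell/m}$ with high probability.

\textit{A continuity argument.} Consider an initial interval of admissible times on which all bulk neurons are active on all inputs and
\begin{equation}\label{boot}
\|M-I\|\le\tfrac12,\qquad |Q|\le\Lambda',\qquad \max_i|Q\cdot X_i|\le\ell^{2/3}t/\sqrt m .
\end{equation}
The constant $\Lambda'$ is chosen below. We show that all these conditions then hold strictly, so that they persist at every admissible time.

A neuron that is active on all inputs satisfies
\begin{equation}\label{lin}
\dot w_k=a_k\dot Q/\sqrt m,\qquad \dot a_k=w_k\cdot\dot Q/\sqrt m .
\end{equation}
Summing over the bulk gives $|\dot\Theta|^2\ge q^\top Mq\ge|q|^2/2$, so $\int|q|\le2m^{1/3}$. It also gives the closed system
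\[
\dot W=M\dot Q,\qquad \dot M=\frac1m\big(2(W\cdot\dot Q)I+W\dot Q^\top+\dot QW^\top\big).
\]
Thus $\int\|\dot M\|\le8m^{-2/3}\sup|W|$. The identity $W=MQ-\int\dot MQ$ first yields $|W|\le2\Lambda'$, and then
\begin{equation}\label{WQ}
\|M-I\|+|W-Q|=O(\sqrt{\ell/m}).
\end{equation}

Suppose any neuron is active on all inputs during some time interval. On that interval $\int|\dot a_k|\le2m^{-1/6}\bar R_k$. Integrating \eqref{lin} by parts shows that each $z_{ki}$ changes there by at most
\begin{equation}\label{drift}
3\bar R_k\sup|Q\cdot X_i|/\sqrt m\le3\ell^{-1/3}\eta\bar R_k .
\end{equation}
For a bulk neuron, \eqref{lin} and Gronwall's inequality give $\bar R_k\le2R_k$. Hence $z_{ki}>\eta R_k/2$, and the neuron stays strictly active.

For an edge neuron, apply \eqref{drift} on each maximal interval where $\min_iz_{ki}>0$. This gives $\min_iz_{ki}\le2\eta\bar R_k$ at all times. Also $\max_iz_{ki}\ge0$ at all times, since the neuron has zero velocity when this fails. As $|z_{ki}-z_{kj}|\le C\bar R_k$, we obtain (b), together with
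\begin{equation}\label{hbound}
|\Pi\bh|\le\frac C{\sqrt m}\sum_{k\in\cE}\bar R_k^2,\qquad |\bh|\le\frac{C(1+\eta)}{\sqrt m}\sum_{k\in\cE}\bar R_k^2 .
\end{equation}
These constants depend only on the inputs.

It follows that $W\cdot X_i=r_i+y_i-\bh_i=O(1+\eta)$. Since $1+\eta=O(t/\sqrt m)$, \eqref{WQ} gives $|Q\cdot X_i|=O(\ell^{1/2}t/\sqrt m)$. This improves the last condition in \eqref{boot}.

Write $Q=(Q_\parallel,Q_\perp,Q_{\rm b})$ in our three coordinates. The bound on $Q\cdot X_i$ gives $Q_\parallel=o(1)$. By the definition of $q$,
\[
tQ_{\rm b}=Q_\parallel+\int_0^\tau\alpha\cdot r,\qquad Q_\perp=\beta+Q_{\rm b}\bar u .
\]
By \eqref{adm} and \eqref{WQ}, both $Q$ and $W$ therefore equal $(0,\beta,0)+o(1)$. Centering $r_i=W\cdot X_i+\bh_i-y_i$ gives the first formula in (c). That formula yields $|U\beta|\le2|y|+C\Lambda+1$. Since $\beta$ lies in the range of $U^\top$, $|Q|$ is bounded by a constant independent of $\Lambda'$. Choose $\Lambda'$ larger than this constant. The continuity argument is complete, and (a) and (b) follow.

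\textit{Evaluation near the origin.} For a bulk neuron, integration by parts in \eqref{lin} gives
\[
\sqrt m(w_k-w_k^0)=a_k^0Q+O(m^{-1/6}R_k),\qquad \sqrt m(a_k-a_k^0)=w_k^0\cdot Q+O(m^{-1/6}R_k).
\]
We use $|\sigma(z+b)-\sigma(z)-b\,\I(z>0)|\le|b|\,\I(|z|\le|b|)$ and \eqref{edge}. They show that the bulk output at $x\in\Omega$ is
\[
\frac1m\sum_k\I(\xi_k^0>0)\I(w_k^0\cdot\hat x>0)\,Q^\top(I+w_k^0w_k^{0\top})\hat x
+O\Big(\frac1m\sum_kR_k\,\I\big(|w_k^0\cdot\hat x|\le CR_k/\sqrt m\big)\Big)+o(1).
\]
Averages of independent copies of a function converge to their mean in probability, uniformly over a compact parameter set, if the function has an integrable envelope and is almost surely continuous at each parameter \cite[Lemma 2.4]{newey}. Apply this to the error term with $C/\sqrt m$ replaced by an arbitrarily small constant. Since $|\hat x|\ge1$, that term is $o(1)$. Apply it also to the vector multiplying $Q$ in the main term.

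The vector $\tilde\beta=(0,\beta,0)$ has no $\xi$ component, so Gaussian integration by parts gives
\[
\E\big[\I(\xi>0)\sigma(w\cdot\hat x)\,w\cdot\tilde\beta\big]=(\beta\cdot x)\,\mathbb P(\xi>0,\ w\cdot\hat x>0).
\]
This probability is $(\pi-\vartheta)/2\pi$, where $\cos\vartheta=-v\cdot x/|\hat x|$. The bulk output is therefore $(1-\vartheta/\pi)\beta\cdot x+o(1)=D_\beta(x)+o(1)$. The dead pairs cancel, and (c) follows.

\textit{The mean residual.} Let $A=|J^\top\mathbf 1|$. The bulk alone gives $A\ge ct$. The vector $\sum_i(\Pi r)_iX_i$ is bounded, so
\[
|J^\top\Pi r|^2\le C+\frac{Ct^2}m\sum_{k\in\cE}\bar R_k^2\le Ct^2m^{-1/2}.
\]
From $\dot\mu=-A^2\mu/n-(J^\top\mathbf 1)\cdot(J^\top\Pi r)$ we get $\frac d{d\tau}|\mu|\le-A^2|\mu|/2n$ whenever $|\mu|\ge Cm^{-1/4}$. This proves (d). \qed

\subsection{Proof of Lemma 2}

Stop at the first time that $\bar R_k=2R_k$ for some $k\in\cE$. Until then the times in question are admissible, by \eqref{edge} and $\sqrt m=O(t)$.

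The last $d$ coordinates of $X_i$ are bounded, so \eqref{flow} gives $|\zeta_k-\zeta_k^0|\le C\varepsilon_m'R_k$. Lemma 1(b) gives $|\xi_k|\le C(1+\eta)R_k/t\le Cm^{-1/2}R_k$, at time $0$ as well. By conservation of $a_k^2-|w_k|^2$,
\[
\big||a_k|-1\big|\le|a_k^2-1|^{1/2}\le b_k:=C(\varepsilon_m'+m^{-1/2})^{1/2}R_k .
\]
If $b_k<1$, then $a_k$ keeps its sign and $|a_k-a_k^0|\le b_k$. Otherwise $|a_k-a_k^0|\le2+b_k\le3b_k$. This proves the displacement bound, which in turn shows that the stopping time is not reached.

Initially $h=0$, so on $\Omega$ we have $|h|\le o(1)\,m^{-1/2}\sum_{\cE}R_k^2=o(1)$. The bound on $\Pi\bh$ follows from \eqref{edge} and \eqref{hbound}. \qed

\subsection{Proof of Theorem 1}

By \eqref{energy}, Lemma 2 applies on $[0,T]$. Since $U^\top\Pi=U^\top$, Lemma 1(c) gives
\[
\frac d{d\tau}(\beta-\beta^*)=-U^\top U(\beta-\beta^*)-U^\top(\Pi\bh+o(1)).
\]
The integral $\int_0^\infty\|e^{-sU^\top U}U^\top\|\,ds$ is finite. Hence $|\beta-\beta^*|\le C\gamma+o(1)$. Both estimates now follow from Lemmas 1(c) and 2.

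If the $u_i$ are affinely independent, the vectors $(u_i,1)$ are linearly independent. Then $|r|\le C|q|\le C|\dot\Theta|$ for as long as Lemma 2 applies with $\varepsilon_m'=m^{-1/4}$. By \eqref{PL}, both integrals in its hypothesis stay bounded by a constant, so it applies forever. The parameters converge, $r\to0$, and
\begin{equation}\label{tail}
\int_\tau^\infty|r|\le C|r(\tau)| .
\end{equation}
The preceding estimates then hold for all $\tau\le\infty$. \qed

\subsection{Proof of Theorem 2}

\textit{Coordinates for both examples.} Index the inputs by $i$, so that $x_i=i\nu$. Then $\alpha=0$ and the third condition in \eqref{adm} is automatic. Put $X_0=(t,0,1)$, identify $\nu$ with $(0,\nu,0)$, and let $p_k=w_k\cdot X_0$ and $\omega_k=w_k\cdot\nu$. Then $z_{ki}=p_k+i\omega_k$, and
\begin{equation}\label{pw}
\dot p_k=-\frac{(1+t^2)a_k}{\sqrt m}\sum_ir_is_{ki},\qquad \dot\omega_k=-\frac{a_k}{\sqrt m}\sum_ii\,r_is_{ki}.
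\end{equation}
The component of $w_k$ orthogonal to $X_0$ and $\nu$ is constant. The vector $\beta$ is a multiple of $\nu$, and we now write $\beta$ for that multiple. With $\delta=r_1-r_{-1}$ we have $q=\mu X_0+\delta\nu$. At admissible times, Lemma 1(c) gives
\begin{equation}\label{slope}
\dot\beta=-\delta,\qquad \delta=2\beta+G-(y_1-y_{-1})+o(1),
\end{equation}
where
\[
G=\bh_1-\bh_{-1}=\frac1{\sqrt m}\sum_{k\in\cE}a_kg_k,\qquad g_k=\sigma(p_k+\omega_k)-\sigma(p_k-\omega_k).
\]
The number $g_k$ lies between $0$ and $2\omega_k$.

Suppose for the moment that $N\to\infty$, so that $\eta\to0$. Let $\kappa=\ell^{-1/4}$, and define the \emph{regular} neurons by
\[
\cG=\{k:\ \kappa\le|p_k^0|\le|\omega_k^0|-\kappa,\ R_k\le1/\kappa\}\ \subset\ \cE=\{k:\ -|\omega_k^0|\le p_k^0\le|\omega_k^0|+\eta R_k\}.
\]
Let $F$ be a fixed function of at most quadratic growth, and let $\omega\sim\mathcal N(0,1)$. With high probability,
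\begin{equation}\label{LLN}
\frac1N\sum_{k\in\cE\setminus\cG}R_k^2=o(1),\qquad \frac1N\sum_{k\in\cG,\ k\le m/2}F(\omega_k^0)=\frac{\E[|\omega|F(\omega)]}{\sqrt{2\pi}}+o(1).
\end{equation}
Indeed, $p_k^0\sim\mathcal N(0,1+t^2)$ is independent of the other components of $w_k^0$ and has density at most $1/t$. So the first expression has mean $O(\kappa+\eta)$. In the second we may therefore replace $\cG$ by $\{|p_k^0|<|\omega_k^0|\}$. Its mean then converges to the stated value by dominated convergence, and its variance is $O(1/N)$. We will use \eqref{LLN} together with $m^{-1/2}=\gamma/N$.

\textit{Reduction.} Now take $i=\pm1$ and $y_i=iY$. Passing to subsequences, assume that $\gamma$ converges in $[0,\infty]$. The limit $\infty$ is covered by Remark 1(b), and the limit $0$ by Theorem 1. In the remaining case $N\to\infty$. By \S A.4, Lemma 2 applies at all times with $\varepsilon'_m=m^{-1/4}$, we have $r\to0$, and $f_\infty=\beta(\infty)D_\nu+o(1)$. It remains to find $\beta(\infty)$.

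\textit{The largest possible edge contribution.} By Lemma 2, each edge neuron moves by at most $Cm^{-1/8}R_k$. The two members of a pair have opposite initial output weights. So the pair contributes at most $2|\omega_k^0|+o(1)R_k^2$ to $\sum a_kg_k$. By \eqref{LLN}, at all times
\begin{equation}\label{cap}
G\le G_*+o(1),\qquad G_*=2\gamma/\sqrt{2\pi}.
\end{equation}

Fix $\epsilon\in(0,Y)$, and let $\tau_1$ be the first time that $\delta=-\epsilon$. It exists because $\delta(0)=-2Y$ and $\delta\to0$. Since $\mu(0)=0$, Lemma 1(d) gives $\mu=o(1)$. Hence $r_1\le-\epsilon/3$ and $r_{-1}\ge\epsilon/3$ on $[0,\tau_1]$. By \eqref{tail}, $|\beta(\infty)-\beta(\tau_1)|\le C\epsilon$. Also $\beta(\tau_1)\ge0$, so \eqref{slope} and \eqref{cap} give
\[
\beta(\tau_1)\ge(Y-G_*/2)_+-\epsilon .
\]
As $\epsilon$ is arbitrary, it suffices to prove $\beta(\tau_1)\le(Y-G_*/2)_++o(1)$. If $\tau_1\le t^{-1/2}$ this is immediate, because $\dot\beta$ is bounded.

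\textit{The largest contribution is attained.} Suppose $\tau_1>t^{-1/2}$, and let $k\in\cG$. By Lemma 2, $a_k$ and $\omega_k$ keep their signs, with $|a_k|\ge1/2$ and $|\omega_k|\ge\kappa$. Let $\varsigma=\sgn(a_k\omega_k)$. While $|p_k|<|\omega_k|$, only the input $i=\sgn\omega_k$ is active. By \eqref{pw}, both $\varsigma p_k+|\omega_k|$ and $\varsigma p_k-|\omega_k|$ then increase at speed at least $c\epsilon t$.

The first quantity starts positive. It can be small and positive only when $|p_k|<|\omega_k|$, so it stays positive. Consequently the second quantity increases at that speed whenever it is negative. It is thus nonnegative from time $C/(\epsilon\kappa t)<t^{-1/2}$ until $\tau_1$.

At time $\tau_1$ we therefore have $a_kg_k=2|a_k\omega_k|$ if $\varsigma=1$, and $g_k=0$ if $\varsigma=-1$. Each regular pair has one member of each kind. By \eqref{LLN}, $G(\tau_1)=G_*+o(1)$. Now \eqref{slope} gives $\beta(\tau_1)\le Y-G_*/2+o(1)$. \qed

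\subsection{Proof of Theorem 3}

We keep the coordinates of \S A.5, now with $y=(1,0,1)$, $\gamma\to0$ and $N\to\infty$. Decompose
\[
r=-\rho\,(1,-2,1)+r',\qquad r'_i=\mu/3+i\delta/2 .
\]
Then $|r'|\le C|q|$. At admissible times the bulk is affine on the data, so taking second differences gives
\begin{equation}\label{S}
\rho=\frac{2-S}6,\qquad S=\bh_1-2\bh_0+\bh_{-1}=\frac1{\sqrt m}\sum_{k\in\cE}a_k(|\omega_k|-|p_k|)_+ .
\end{equation}
At these times $\int|q|\le2m^{1/3}$. For $k\in\cE$, Lemma 1(b) and \eqref{flow} give
\begin{equation}\label{aw}
\sqrt m\,\dot a_k=\rho\,(|\omega_k|-|p_k|)_++O(|q|\bar R_k),\qquad \sqrt m\,|\dot\omega_k|\le|\rho||a_k|+O(|q|\bar R_k).
\end{equation}
Define
\[
\phi(\tau)=\frac1{\sqrt m}\int_0^\tau\rho,\qquad \Sigma=A_0\gamma e^{2\phi},\qquad A_0=\frac{\E[|\omega|(1+|\omega|)^2]}{4\sqrt{2\pi}} .
\]
Initially $\rho=1/3$, $\Sigma=o(1)$ and $\delta=0$. Fix $\epsilon\in(0,1/3)$, and let $\tau_1$ be the first time that $\rho=\epsilon$, or $\Sigma=3$, or $|\delta|=\epsilon/2$. Before $\tau_1$ we have $\dot\phi\ge\epsilon/\sqrt m$, so $\tau_1\le C\epsilon^{-1}\sqrt m\log m$. By \eqref{energy}, $\int_0^{\tau_1}|\dot\Theta|=o(m^{1/3})$.

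\textit{Step 1: a growth bound.} On an initial interval of admissible times in $[0,\tau_1]$, let $Z_k=\sup e^{-\phi}\bar R_k$ for $k\in\cE$. By \eqref{aw},
\[
e^{-\phi}(|a_k|+|\omega_k|)\le\sqrt2R_k+O(m^{-1/6})Z_k .
\]
By \eqref{balance}, $|\theta_k|\le R_k+\sqrt2|a_k|$. Since $\phi$ increases, it follows that $Z_k\le3R_k+o(1)Z_k$. Together with \eqref{edge}, this gives
\begin{equation}\label{growth}
\bar R_k\le4R_ke^\phi,\qquad \sum_{k\in\cE}\bar R_k^2\le CNe^{2\phi}\le C_0\Sigma\sqrt m .
\end{equation}
Here $C_0$ is independent of $\Lambda$ and $\epsilon$. Take $\Lambda=(\sqrt{3C_0}+2)^2$. By continuity all of $[0,\tau_1]$ is admissible.

For $\tau\le\min(\tau_1,t^{-1/2})$, the quantities $\phi$, $\Sigma$, $\bh$ and $\beta$ are all $o(1)$. Hence $\rho=1/3+o(1)$ and $\delta=o(1)$ there. In particular $\tau_1>t^{-1/2}$.

\textit{Step 2: trapping and expulsion.} Let $k\in\cG$. During $[0,t^{-3/2}]$, $p_k$ moves by at most $CR_kN^{-1/2}=o(\kappa)$. During $[0,t^{-1/2}]$, $a_k$ and $\omega_k$ move by $o(\kappa)$. On $[t^{-3/2},\tau_1]$, Lemma 1(d) gives $\mu=o(1)$. On that interval, therefore,
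\[
r_{\pm1}\le-\epsilon/2,\qquad \mu-r_{\pm1}\ge\epsilon/2 .
\]
Suppose $|p_k|<|\omega_k|$, and put $j=\sgn\omega_k$. The sum $\sum_ir_is_{ki}$ equals $r_j$ if $p_k<0$, and equals $\mu-r_{-j}$ if $p_k>0$. By \eqref{pw}, when $p_k\ne0$ the modulus $|p_k|$ decreases if $a_k>0$ and increases if $a_k<0$. Its speed is at least $\epsilon|a_k|t^2/(2\sqrt m)$. Whether or not $p_k=0$, we also have
\begin{equation}\label{omega}
\frac d{d\tau}|\omega_k|=-\frac{a_kr_j}{\sqrt m}.
\end{equation}
At the stated speed, $p_k$ needs time $O(\gamma/(\epsilon\kappa t))=o(t^{-1/2})$ to travel a distance $|\omega_k|$.

Suppose $a_k^0=-1$. Then $|p_k|$ reaches $|\omega_k|$ before time $t^{-1/2}$. As long as $a_k<0$, the quantity $|\omega_k|-|p_k|$ has nonpositive derivative almost everywhere on the set where it is positive. So it remains nonpositive. While $|a_k+1|\le1/2$, \eqref{balance} gives $\bar R_k\le2R_k$, and \eqref{aw} shows that $a_k$ changes by only $O(m^{-1/6}/\kappa)=o(1)$. By continuity, $\bar R_k\le2R_k$ up to time $\tau_1$.

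Suppose $a_k^0=1$, and let $\cT$ be the set of these regular neurons. Then $p_k$ reaches $0$ before time $t^{-1/2}$. It stays there as long as $a_k>0$ and $\omega_k\ne0$. During that time \eqref{omega} holds and $\dot a_k=-r_j|\omega_k|/\sqrt m$. Both $a_k$ and $|\omega_k|$ increase, so $p_k=0$ up to time $\tau_1$. Since $-m^{-1/2}\int_0^\tau r_j=\phi+O(m^{-1/6})$, solving these two equations gives
\[
a_k\pm|\omega_k|=\big(1\pm|\omega_k^0|+o(1)\big)e^{\pm\phi}.
\]
Consequently, on $[t^{-1/2},\tau_1]$,
\begin{equation}\label{prod}
4a_k|\omega_k|=\big((1+|\omega_k^0|)^2+o(1)R_k^2\big)e^{2\phi}+O(R_k^2)\qquad(k\in\cT).
\end{equation}

\textit{Step 3: summing the neurons.} By \eqref{LLN}, \eqref{growth} and the bound on the expelled neurons,
\[
\frac1{\sqrt m}\sum_{k\in\cE\setminus\cT}\bar R_k^2=o(1)\,\gamma e^{2\phi}+O(\gamma)=o(1).
\]
By \eqref{prod} and \eqref{LLN}, for each $j=\pm1$,
\[
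\frac1{\sqrt m}\sum_{k\in\cT,\ \sgn\omega_k=j}a_k|\omega_k|=\frac\Sigma2+o(1).
\]
Hence $\bh_{\pm1}=\Sigma/2+o(1)$ and $\bh_0=o(1)$. By Step 1 this also holds before time $t^{-1/2}$. Thus $G=o(1)$, and \eqref{slope} gives $\dot\beta=-2\beta+o(1)$. So $\beta$ and $\delta$ are $o(1)$ on $[0,\tau_1]$. By \eqref{S}, $\Sigma=2-6\rho+o(1)<3$. The stopping condition met at $\tau_1$ must therefore be $\rho=\epsilon$.

For $k\in\cT$ and $x\in\Omega$ we have $w_k\cdot\hat x=\omega_k\,\nu\cdot x+O(R_k)$. Also $m^{-1/2}\sum_{\cT}a_kR_k\le C\gamma e^\phi=O(\sqrt\gamma)$. At time $\tau_1$, up to errors $o(1)$, we conclude that
\begin{equation}\label{tau1}
h(x)=(1-3\epsilon)|\nu\cdot x|,\qquad \frac1{\sqrt m}\sum_{\cE}|a_k\omega_k|=2-6\epsilon,\qquad \frac1{\sqrt m}\sum_{\cE}a_k\omega_k=0,
\end{equation}
and that the loss is $3\epsilon^2$. Moreover, on $[0,\tau_1]$,
\[
\frac d{d\tau}\log\Sigma=\frac{2-\Sigma+o(1)}{3\sqrt m}.
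\]
Integrating from $\Sigma=A_0\gamma$ to $\Sigma=2-6\epsilon+o(1)$ gives $\tau_1=(\frac32+o(1))\sqrt m\log(1/\gamma)$. The loss is monotone and $\epsilon\in(0,1/3)$ was arbitrary, so the claim about the training time follows.

\textit{Step 4: infinite time.} Now take $\epsilon$ small. The constants in this step do not depend on it. For $\tau\ge\tau_1$ we have $|r|\le3\epsilon$. Consider the times at which $\int_{\tau_1}^\tau|\dot\Theta|\le m^{1/4}$. By Minkowski's inequality, \eqref{growth} and the choice of $\Lambda$, they are admissible. So $|\bh|\le C$ by \eqref{hbound}, and $S\ge1$ by \eqref{S}. From \eqref{flow},
\[
\sum_{k\in\cE}a_k\dot a_k=-r\cdot\bh=\rho S-r'\cdot\bh .
\]
The left side has modulus at most $Cm^{1/4}|\dot\Theta|$, and $|r'|\le C|\dot\Theta|$ by Lemma 1(a). Hence $|r|\le Cm^{1/4}|\dot\Theta|$. By \eqref{PL},
\[
\int_{\tau_1}^\tau|\dot\Theta|\le C\epsilon m^{1/4}.
\]
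For small $\epsilon$ this improves the assumed bound, so it holds for all time. The parameters converge and $r\to0$. By the Cauchy--Schwarz inequality, each of the three quantities in \eqref{tau1} changes by $O(\epsilon)$ after $\tau_1$.

It remains to bound $\beta(\infty)$. At $\tau=\infty$ we have $S=2$. The identity $|g_k-\omega_k|=\min(|p_k|,|\omega_k|)$ and \eqref{S} give
\[
\Big|G-\frac1{\sqrt m}\sum_{\cE}a_k\omega_k\Big|\le\frac1{\sqrt m}\sum_{\cE}|a_k|\min(|p_k|,|\omega_k|)\le\frac1{\sqrt m}\sum_{\cE}|a_k\omega_k|-S=O(\epsilon).
\]
So $G=O(\epsilon)$, and \eqref{slope} gives $\beta(\infty)=O(\epsilon)$. By Lemma 1(c), $f_\infty(x)=|\nu\cdot x|+O(\epsilon)+o(1)$ on $\Omega$. Since $\epsilon$ is arbitrary, the theorem follows. \qed

\end{document}
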